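\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\e}{\mathbb{E}}
\newcommand{\en}{\mathbb{E}_n}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\regretj}{\mathrm{Regret}_J}
\newcommand{\regretl}{\mathrm{Regret}_L}
\newcommand{\dr}{\psi_{\mathrm{DR}}}
\newcommand{\hdr}{\hat\psi_{\mathrm{DR}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\crefname{assumption}{Assumption}{Assumptions}

\title{Optimal Actual Regret from Surrogate-Loss Classification Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy learning is often reduced to weighted logistic classification. When this surrogate is correctly specified, Bennett and Kallus (2020) showed that efficient estimators of the policy parameters have the best asymptotic \emph{surrogate} regret among \emph{regular} estimators. We find the optimal constant for the \emph{actual} regret, among \emph{all} policy learners, and attain it with estimated weights. No margin condition is needed: the result holds for every context distribution and Lebesgue-almost every true parameter, and the exceptional set cannot be removed. The constant involves an efficiency bound that differs from the one given by the efficient instruments and can be smaller by an arbitrary factor. For linear rules we also determine the minimax regret at every level of nuisance accuracy. With doubly robust weights, propensity error $\eps_e$, and outcome-model error $\eps_F$, it is of exact order
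$\min\{\eps_F^2,\ n^{-1}+\eps_e^2\eps_F^2+(\eps_F^2/n)^{2/3}+(\eps_e^2/n^3)^{2/7}\}$.
In particular, the usual product-rate condition does not suffice for $1/n$ regret.
\end{abstract}

\section{Introduction}

A treatment policy learned from logged data is judged by the value it loses relative to the best policy. Estimated value is hard to optimize directly, so a popular alternative is to attach to each observation a score that is unbiased for its treatment effect, and to fit a classifier to the signs of the scores, weighted by their magnitudes \citep{zhao2012,jiang2019}.

\citet{bennett2020} observed that correct specification of the logistic version of this reduction is a conditional moment restriction. Their main regret result, Theorem 4, says that efficient estimators have the smallest limiting surrogate regret among regular estimators.\footnote{Theorem numbers refer to the February 2020 arXiv version.} This leaves three questions open. First, the surrogate is a computational device, and one would like the optimal constant for the value that is actually lost. Second, a learner need not be regular, nor even return a policy from the parametric class. Third, the weights depend on the unknown distribution, and the absolute value of a doubly robust score is not doubly robust. It is therefore unclear what the efficiency bound is and when it can be reached.

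We answer these questions as follows. \Cref{thm:quadratic} shows that, for any context distribution and almost every true parameter, the actual regret is locally a quadratic form in the parameter error, and that the regret of an arbitrary policy is bounded below by the same form. \Cref{thm:main}, our main theorem, identifies the local asymptotic minimax law of $n$ times the actual regret over all learners. It is attained by a weighted least-squares learner with cross-fitted nuisances. \Cref{thm:minimax} gives, for linear rules, the minimax regret for all sample sizes and nuisance errors, with no logarithmic gap. It shows that the nuisance rates required by \cref{thm:main} are essentially necessary, and that when they fail one should use the surrogate only near the decision boundary.

We also make one correction. Theorem 3 of \citet{bennett2020} asserts that the actual regret is at most the surrogate regret, and hence is $O_p(1/n)$. Both assertions can fail (\cref{sec:reduction}). \Cref{thm:quadratic} recovers the second outside a null set of parameters.

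\subsection{Setting and Assumptions}

We observe $n$ iid copies of $(X,T,Y)\sim P$, with context $X$, treatment $T\in\{-1,1\}$, and outcome $Y$, and write $\en$ for the sample average. Let $e_t(x)=P(T=t\mid X=x)$, let $F_t(\cdot\mid x)$ be the law of $Y$ given $X=x,T=t$, and let $\mu_t(x)$ be its mean. Under consistency and unconfoundedness, $\tau=\mu_1-\mu_{-1}$ is the conditional treatment effect. We often suppress the argument $x$.

A policy is any measurable map $\pi$ from contexts to $[-1,1]$, giving the expected treatment. Its value and actual regret are
\[
J(\pi)=\e[\pi\tau],\qquad \regretj(\pi;P)=\e[|\tau|-\pi\tau].
\]
A learner is any measurable rule that maps data to a policy. We are also given functions $\{g_\theta:\theta\in\Theta\subset\mathbb R^d\}$ and set $\pi_\theta=\sign(g_\theta)$, with $\sign(0)=0$. We write $\lesssim$, $\gtrsim$, $\asymp$ for relations that hold up to positive constants, and $\norm{u}_Q^2=u^TQu$.

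\subsection{Efficiency}

Let $\regretl$ be the excess surrogate risk. The theorem of \citet{bennett2020} concerns the limit in distribution of $n\regretl(\hat\theta)$ for a regular estimator $\hat\theta$. It states that, for every non-negative non-decreasing $\phi$, the expectation of $\phi$ of this limit is smallest when $\hat\theta$ is efficient.

To cover irregular learners we use the local asymptotic minimax criterion. For a model $\mathcal M$ containing $P$, let
\[
\mathcal M_n(c)=\{P'\in\mathcal M:\ P'\ll P,\ \norm{dP'/dP-1}_\infty\le c/\sqrt n\}.
\]
We evaluate a learner $\hat\pi$ by the supremum of $\e_{P'}[\phi(n\regretj(\hat\pi;P'))]$ over $\mathcal M_n(c)$, letting $n\to\infty$ and then $c\to\infty$.

\subsection{Related Work}

The closest work is \citet{bennett2020}, whose model we adopt. The efficiency bound for conditional moment problems with an observed residual is due to \citet{chamberlain1987}, and \citet{bennett2023} attain it by variational methods. \citet{liang2021} and \citet{liu2025} develop inference for surrogate minimizers with estimated weights. \citet{fang2026} derive an efficient limiting regret distribution with estimated nuisances, for welfare net of a fixed Kullback--Leibler penalty. The second-order optimality theory of \citet{higbee2026} likewise uses a strongly concave welfare. Here welfare is unpenalized. \citet{hirano2009} study local minimax treatment choice at a tie, where regret is of order $n^{-1/2}$.

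General regret bounds are of order $n^{-1/2}$ \citep{kitagawa2018,athey2021}, and margin conditions give faster rates \citep{audibert2007,kitagawa2018,luedtke2020}. Exact $1/n$ constants for particular plug-in rules with smooth context densities appear in \citet{efron1975} and \citet{azriel2021}. \citet{feng2026} differentiate optimal values using surface integrals, and note that convexity gives generic first-order differentiability. \citet{yang2026} base a local minimax theory for linear stochastic optimization on the remainder of a support function. \Cref{thm:quadratic} uses the same convex structure at second order, through Alexandrov's theorem.

Our correction for estimated weights follows the influence-function and cross-fitting methods of \citet{newey1994} and \citet{chernozhukov2018}; see also \citet{foster2023}. \Cref{thm:minimax} is posed in the structure-agnostic framework of \citet{balakrishnan2023}, in which \citet{jin2025} showed that the product of nuisance errors is unavoidable for average effects. Our lower bounds use random-sign mixtures, as do those papers and \citet{robins2009}. Smoothing a decision rule at a shrinking bandwidth goes back to \citet{horowitz1992}. To our knowledge, the two terms of our rate that mix nuisance error with sample size are new.

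\section{The Surrogate-Loss Reduction and Its Actual Regret}\label{sec:reduction}

In this section we recall the reduction and describe the actual regret near the true parameter. The score $\psi$ may here be any integrable variable with $\e[\psi\mid X]=\tau$.

The surrogate risk is $L(\theta)=\e[|\psi|\,l(g_\theta(X),\sign\psi)]$, where $l(g,s)=2\log(1+\exp g)-(s+1)g$. Put
\[
A=\e[|\psi|\mid X],\qquad \kappa_\theta=\tanh(g_\theta/2).
\]
The conditional surrogate risk is convex in $g$ with derivative $A\tanh(g/2)-\tau$. Hence, as \citet{bennett2020} show, $g_{\theta^*}$ minimizes the surrogate risk over all functions exactly when
\begin{equation}\label{eq:spec}
\tau=A\kappa_{\theta^*}\quad\text{almost surely}.
\end{equation}
We assume this correct specification throughout, and write $\kappa_*=\kappa_{\theta^*}$. With $\nu(dx)=A(x)P_X(dx)$, it gives
\[
\regretj(\pi;P)=R(\theta^*,\pi),\qquad R(\theta,\pi):=\int(|\kappa_\theta|-\pi\kappa_\theta)\,d\nu .
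\]

\begin{assumption}[Smooth Class]\label{asm:smooth}
$\Theta$ is compact and convex, $g_\theta(x)$ is measurable in $x$ and twice continuously differentiable in $\theta$, and $M=\sup_{\theta\in\Theta}(\norm{\nabla\kappa_\theta}+\norm{\nabla^2\kappa_\theta})$ is $\nu$-integrable.
\end{assumption}

Smoothness alone does not give $1/n$ regret at every parameter. Let $g_\theta(x)=\theta+x$ and $\theta^*=0$, and let $X\in[-1,1]$ have density proportional to $|x|^{a-1}$, with $0<a<1$. Let $T$ be a fair coin and let $Y\in\{\pm1/2\}$ have conditional mean $T\kappa_*(X)/2$. The inverse-propensity and doubly robust scores both equal $2TY$, so $A=1$ and \cref{eq:spec} holds. As $\theta\to0$,
\[
\regretl(\theta)\asymp\theta^2,\qquad \regretj(\pi_\theta;P)\asymp\int_0^{|\theta|}x^{a}\,dx\asymp|\theta|^{1+a}.
\]
An efficient estimator thus has actual regret of order $n^{-(1+a)/2}$. This refutes Theorem 3 of \citet{bennett2020}. Its proof takes the calibration function of \citet{bartlett2006} to be linear, whereas for the logistic loss it is quadratic near zero.

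Such examples are exceptional. Let $V(\theta)=\int|\kappa_\theta|\,d\nu$. Call an interior point $\theta_0$ of $\Theta$ \emph{$\nu$-generic} if $\nu\{\kappa_{\theta_0}=0,\nabla^2\kappa_{\theta_0}\ne0\}=0$ and, for some symmetric $H$,
\[
V(\theta_0+u)=V(\theta_0)+\nabla V(\theta_0)^Tu+\tfrac12u^THu+o(\norm u^2).
\]
At such a point define
\begin{equation}\label{eq:Q}
Q=\frac12\Big(H-\int\pi_{\theta_0}\nabla^2\kappa_{\theta_0}\,d\nu\Big).
\end{equation}

\begin{theorem}[Quadratic Regret Without a Margin Condition]\label{thm:quadratic}
Let $\nu$ be any finite measure satisfying \cref{asm:smooth}. Then Lebesgue-almost every $\theta_0\in\Theta$ is $\nu$-generic. At each $\nu$-generic point, $Q\succeq0$, and there is a function $\omega(r)\to0$ as $r\downarrow0$ such that, for all small $r$:
\begin{enumerate}
\item[(a)] $\big|R(\theta_0+u,\pi_{\theta_0+v})-\norm{u-v}_Q^2\big|\le\omega(r)r^2$ whenever $\norm u,\norm v\le r$;
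\item[(b)] for every policy $\pi$ there is a vector $v_r(\pi)$ with
\[
R(\theta_0+u,\pi)\ge\norm{u-v_r(\pi)}_Q^2-\omega(r)r^2\quad\text{for all }\norm u\le r.
\]
\end{enumerate}
\end{theorem}

Part (b) says that, locally, nothing is gained by leaving the policy class or by randomizing. The exceptional set depends on $P$ only through $\nu$. Fixing $\nu$ leaves $\theta^*$ free: in the example above, $A=1$ for every choice of $P_X$ and $\theta^*$.

In smooth cases genericity can be checked directly. Suppose $g_\theta(x)=\beta_0+\beta^Tx$, $\beta^*\neq0$, and $\nu$ has a continuous, compactly supported density $\varrho$. Applying Leibniz's rule to $\nabla V(\theta)=\int\pi_\theta\nabla\kappa_\theta\,\varrho\,dx$ shows that an interior $\theta^*$ is generic, with the surface integral
\[
Q=\frac1{2\norm{\beta^*}}\int_{\{g_{\theta^*}=0\}}\binom1x\binom1x^{T}\varrho(x)\,dS(x).
\]
For finitely supported $X$ one has instead $Q=0$.

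\begin{corollary}[Limiting Actual Regret]\label{cor:limit}
Under \cref{asm:smooth}, if $\theta^*$ is $\nu$-generic and $\sqrt n(\hat\theta-\theta^*)\Rightarrow W$, then $n\regretj(\pi_{\hat\theta};P)\Rightarrow\norm W_Q^2$.
\end{corollary}

This is immediate from part (a). Since $Q\succeq0$, the convolution argument for Theorem 4 of \citet{bennett2020} now applies with $\regretj$ in place of $\regretl$. It remains to identify the efficient variance, to attain it, and to drop regularity.

\section{The Orthogonal Reformulation of the Conditional Moment Problem}

In this section we account for the dependence of the score on $P$. We treat the inverse-propensity score ($\lambda=0$) and the doubly robust score ($\lambda=1$) together, by writing\footnote{For the direct score $\psi=\tau$ we have $A=|\tau|$, so \cref{eq:spec} forces $\tau=0$.}
\[
\psi=\frac{T(Y-m)}{e_T},\qquad m=\lambda(e_{-1}\mu_1+e_1\mu_{-1}).
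\]
From now on $\mathcal M$ is the set of laws of $(X,T,Y)$, with $|Y|\le1$ and $e_t>0$, whose own score satisfies \cref{eq:spec} for some parameter in $\Theta$.

\subsection{The Corrected Weight}

Let $a_t=\int|y-m|\,dF_t$, so that $A=a_1+a_{-1}$, and let $q=\sum_t\int\sign(y-m)\,dF_t$. Define
\begin{align*}
\dr&=\tau+\frac{T(Y-\mu_T)}{e_T},\\
\chi&=A+\frac{|Y-m|-a_T}{e_T}-\lambda q\Big\{\frac{e_{-T}(Y-\mu_T)}{e_T}-\tau\,(\ind{T=1}-e_1)\Big\}.
\end{align*}
The variable $\chi$ will replace the weight $|\psi|$. Both have conditional mean $A$, but $\chi$ is insensitive to nuisance errors at first order. Set
\[
\rho=\dr-\kappa_*\chi,\qquad\Omega=\e[\rho^2\mid X].
\]

\begin{assumption}[Well Behaved Score]\label{asm:score}
$|Y|\le1$, and for some constant $B$, almost surely $e_1,e_{-1},A,\Omega\ge1/B$. If $\lambda=1$, then also $P(|Y-m|\le s\mid X,T)\le Bs$ for all $s\ge0$.
\end{assumption}

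The last condition concerns the outcome noise and not the distribution of contexts. It holds when $Y$ has bounded conditional densities, and when $Y$ is binary with success probabilities bounded away from $0$ and $1$.

A \emph{nuisance estimate} $\hat\eta=(\hat e,\hat F)$ is a conditional law of $(T,Y)$ given $X$ with $\hat e_t\ge1/B$ and $\hat F_t$ supported on $[-1,1]$. Hats denote quantities computed from $\hat\eta$. Its errors are
\[
\delta_e(x)=|\hat e_1(x)-e_1(x)|,\qquad \delta_F(x)=\max_t\sup_y|\hat F_t(y\mid x)-F_t(y\mid x)|,
\]
where laws are identified with their distribution functions.

\begin{lemma}\label{lem:bias}
Under \cref{asm:score}, with constants depending only on $B$,
\begin{align*}
|\e[\hdr\mid X]-\tau|&\lesssim\delta_e\delta_F,\\
|\e[\hat\chi\mid X]-A|&\lesssim\delta_e\delta_F+\lambda(\delta_F^2+\tau^2\delta_e^2).
\end{align*}
\end{lemma}

\subsection{The Information Implied by Specification}

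\begin{assumption}[Identification]\label{asm:ident}
$M$ is bounded, $\theta^*$ is interior to $\Theta$, $P(\kappa_\theta\ne\kappa_*)>0$ for $\theta\ne\theta^*$, and $\e[\nabla\kappa_*\nabla\kappa_*^T]\succ0$.
\end{assumption}

Apart from boundedness, this is the requirement of \citet{bennett2020} that $L$ have a unique interior minimizer with positive definite Hessian. Define
\[
w=\frac A\Omega,\qquad S=w\rho\nabla\kappa_*,\qquad I=\e[SS^T]=\e\Big[\frac{A^2}{\Omega}\nabla\kappa_*\nabla\kappa_*^T\Big].
\]

\begin{lemma}\label{lem:info}
Under \cref{asm:smooth,asm:score,asm:ident}:
\begin{enumerate}
\item[(a)] for $\theta$ near $\theta^*$ there are laws $P^\theta\in\mathcal M$ with parameter $\theta$ such that, uniformly, $dP^\theta/dP=1+(\theta-\theta^*)^TS+O(\norm{\theta-\theta^*}^2)$;
\item[(b)] if $P_n\in\mathcal M_n(c)$ has parameter $\theta_n$, then $\theta_n-\theta^*=I^{-1}\e_{P_n}[S]+O(1/n)$.
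\end{enumerate}
\end{lemma}

Thus $I^{-1}S$ is the efficient influence function and $I^{-1}$ is the efficiency bound in $\mathcal M$.

\subsection{Comparison with the Efficient Instruments}\label{sec:compare}

The efficient instruments of \citet{bennett2020} treat $\psi$ as an observed variable. Their asymptotic variance is $I_0^{-1}$, where $I_0$ is defined like $I$ but with $\rho_0=\psi-\kappa_*|\psi|$ in place of $\rho$.

For $\lambda=0$, substitution gives $\rho=\rho_0-\e[\rho_0\mid X,T]$, and so $I^{-1}\preceq I_0^{-1}$. This is an instance of the phenomenon of \citet{hirano2003}, and \cref{sec:examples} shows that the gap is unbounded. For $\lambda=1$, the score is not observed even in a randomized trial. With $\hat e=e$, the plug-in weight has $\e[|\hat\psi|\mid X]-A=-q(\hat m-m)+O((\hat m-m)^2)$, a first-order bias unless $q=0$.

\section{Optimal Policy Learning Reductions}

In this section we give two learners. The first attains the optimal constant when the nuisances are accurate. The second is designed for the case when they are not.

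\subsection{Orthogonal Policy Learner}

Split the sample into a fixed number (at least two) of nearly equal folds. For each observation, compute all hatted quantities from a nuisance estimate trained on the other folds. Let $\hat\Omega$ be the conditional second moment of $\hdr-(\hat\tau/\hat A)\hat\chi$ under $\hat\eta$. Let $\hat w$ be $\hat A/\hat\Omega$ (or $1$ if this is undefined), truncated to a fixed compact subinterval of $(0,\infty)$ containing the range of $w$. Such an interval can be chosen from $B$ alone. The learner is $\pi_{\hat\theta}$, where
\begin{equation}\label{eq:learner}
\hat\theta\in\argmin_{\theta\in\Theta}\ \en\big[\hat w\big(\tfrac12\hat\chi\kappa_\theta^2-\hdr\kappa_\theta\big)\big].
\end{equation}
Let $\Gamma_n$ be the maximum over folds of $\int\{\delta_e\delta_F+\lambda(\delta_e^2+\delta_F^2)\}\,dP_X$.

\subsection{Orthogonal Learning Attains the Optimal Actual Regret}

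\begin{theorem}[Optimal Asymptotic Actual Regret]\label{thm:main}
Suppose \cref{asm:smooth,asm:score,asm:ident} hold and $\theta^*$ is $\nu$-generic. Let $Q$ be given by \cref{eq:Q} at $\theta^*$, and let $Z\sim\mathcal N(0,I^{-1})$.
\begin{enumerate}
\item[(a)] For every sequence of learners $\hat\pi_n$ and every non-negative non-decreasing $\phi$,
\[
\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{P'\in\mathcal M_n(c)}\e_{P'}\big[\phi(n\regretj(\hat\pi_n;P'))\big]\ \ge\ \e\big[\phi(Z^TQZ)\big].
\]
\item[(b)] Suppose that under $P$ we have $\int(\delta_e^2+\delta_F^2)\,dP_X=o_p(1)$ in each fold, and $\Gamma_n=o_p(n^{-1/2})$. Then, for every $c$ and every sequence $P_n\in\mathcal M_n(c)$ with parameters $\theta_n$, under $P_n$,
\[
\sqrt n(\hat\theta-\theta_n)\Rightarrow Z,\qquad n\regretj(\pi_{\hat\theta};P_n)\Rightarrow Z^TQZ .
\]
Hence $\pi_{\hat\theta}$ attains the bound in (a) for all bounded continuous $\phi$ simultaneously. If also $n\e[\Gamma_n^2]\to0$, then $n\e[\regretj(\pi_{\hat\theta};P)]\to\operatorname{tr}(QI^{-1})$.
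\end{enumerate}
\end{theorem}

The learner uses neither $Q$ nor any estimate of the distribution of $X$ near the decision boundary.

\subsection{Clipped Policy Learner}

For $\lambda=1$, \cref{thm:main} asks that \emph{each} nuisance error be $o_p(n^{-1/4})$. We now ask what is possible otherwise.

Fix $d\ge2$ and $B\ge10$. Let $X$ lie in the unit ball of $\mathbb R^{d-1}$, with density in $[1/B,B]$ relative to the uniform law, and take
\[
g_\theta(x)=\beta_0+\beta^Tx,\qquad\Theta=\{(\beta_0,\beta):1/B\le\norm\beta\le B,\ |\beta_0|\le\norm\beta/2\}.
\]
Let $\mathcal P(\eps_e,\eps_F)$ consist of the pairs $(P,\hat\eta)$ where $P\in\mathcal M$ has such a context law and satisfies \cref{asm:score}, and $\hat\eta$ is a fixed nuisance estimate with $\sup_x\delta_e\le\eps_e$ and $\sup_x\delta_F\le\eps_F$. One may think of $\hat\eta$ as trained on a separate sample. The minimax regret is
\[
\mathcal R_n(\eps_e,\eps_F)=\inf_{\hat\pi}\sup_{(P,\hat\eta)\in\mathcal P(\eps_e,\eps_F)}\e_P[\regretj(\hat\pi;P)],
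\]
where $\hat\pi$ may depend on both the data and $\hat\eta$.

The bias of $\hat\chi$ enters the moment condition multiplied by $\kappa_*$, which vanishes on the decision boundary. This suggests using $\hat\chi$ only near the boundary. For $h\in(0,1]$ let
\begin{equation}\label{eq:clipped}
f_\theta=\max\{-1,\min\{\kappa_\theta/h,1\}\},\qquad
\hat\theta_h\in\argmin_{\theta\in\Theta}\ \en\big[\tfrac h2\hat\chi f_\theta^2-\hdr f_\theta\big].
\end{equation}
At $h=1$ this is \cref{eq:learner} with unit weights. As $h\downarrow0$, the objective becomes that of empirical welfare maximization.

\begin{theorem}[Minimax Regret at Every Nuisance Accuracy]\label{thm:minimax}
For all $n\ge1$ and $\eps_e,\eps_F\in[0,1]$, with constants depending only on $d$ and $B$,
\[
\mathcal R_n(\eps_e,\eps_F)\asymp\min\Big\{\eps_F^2,\ \ \frac1n+\eps_e^2\eps_F^2+\lambda\Big(\frac{\eps_F^2}{n}\Big)^{2/3}+\lambda\Big(\frac{\eps_e^2}{n^3}\Big)^{2/7}\Big\}.
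\]
The first entry of the minimum is achieved by $\sign(\hat\tau)$. The second is achieved by $\pi_{\hat\theta_h}$ with
\[
h=h_0\big/\max\{1,\ \lambda(n\eps_F^4)^{1/3},\ \lambda(n\eps_e^4)^{1/7}\},
\]
for a sufficiently small constant $h_0=h_0(d,B)$.
\end{theorem}

Consequently, if the outcome model converges more slowly than $n^{-1/2}$, that is $\sqrt n\eps_F\to\infty$, then
\[
\mathcal R_n=O(1/n)\iff\eps_e\eps_F+\lambda(\eps_e^2+\eps_F^2)=O(n^{-1/2}).
\]
This matches the rate condition of \cref{thm:main}, up to the difference between $O$ and $o$.

\section{Examples}\label{sec:examples}

We illustrate the size of the improvements in three cases that can be computed exactly.

\paragraph{Non-negative outcomes.} Take $\lambda=0$ and $Y\ge0$. Then \cref{eq:spec} reads $\log(\mu_1/\mu_{-1})=g_{\theta^*}$, a multiplicative effect model of the kind studied by \citet{robins1992}. Here $\rho_0=Y(T-\kappa_*)/e_T$ and $\rho=(Y-\mu_T)(T-\kappa_*)/e_T$. If $Y$ has constant conditional coefficient of variation $v$, it follows that $I^{-1}=\frac{v^2}{1+v^2}I_0^{-1}$. By \cref{cor:limit}, the limiting regret in \cref{thm:main} is $v^2/(1+v^2)$ times that of the efficient instruments computed with the true score. This factor can be arbitrarily small.

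\paragraph{A trial with a rough outcome model.} Take $\lambda=1$, $\eps_e=0$, and $\eps_F=n^{-1/6}$. The usual guarantee for an orthogonal estimator, $1/n+\eps_F^4$, is of order $n^{-2/3}$. So is the guarantee for empirical welfare maximization under the margin condition that holds here \citep{kitagawa2018}. The clipped learner achieves $n^{-8/9}$, which is optimal.

\paragraph{A study with a rough propensity model.} Take $\lambda=1$, $\eps_e=n^{-1/8}$, and $\eps_F=n^{-2/5}$. The product of errors is $o(n^{-1/2})$, so policy values can be estimated efficiently. Nevertheless the minimax regret is of order $n^{-13/14}$.

\section{Conclusion}

Under a correctly specified logistic surrogate, the optimal limit law of $n$ times the actual regret is that of $Z^TQZ$, where $Q$ is the curvature of the optimal value and $Z$ is the error of an efficient estimator. A corrected classification weight attains this law, and a clipped objective supplies the optimal rate when nuisance errors are too large for it.

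The results have limits. All of them assume correct specification. \Cref{thm:main} assumes bounded outcomes and makes no claim at the null set of non-generic parameters. \Cref{thm:minimax} is proved for linear rules on regular designs, and its bandwidth uses known bounds on the nuisance errors. Our objectives are not convex in $\theta$, and we analyze their global minimizers.

\appendix
\section{Omitted Proofs}

We use three standard results.
\begin{itemize}
\item[(F1)] \emph{Alexandrov's theorem} \citep[Section 6.4]{evans2015}. A convex function on an open convex subset of $\mathbb R^d$ has a second-order Taylor expansion at almost every point.
\item[(F2)] \emph{Local asymptotic minimax theorem} \citep[Theorem 8.11]{vdv1998}. Let $\{P^\theta\}$ be differentiable in quadratic mean at $\theta^*$ with nonsingular information $I$. Let $\ell\ge0$ have convex, symmetric sublevel sets. Then, for any estimators $\tilde\theta_n$, with $U$ ranging over finite subsets of $\mathbb R^d$,
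\[
\sup_U\liminf_n\max_{u\in U}\e_{P^{\theta^*+u/\sqrt n}}\big[\ell(\sqrt n(\tilde\theta_n-\theta^*)-u)\big]\ge\int\ell\,d\mathcal N(0,I^{-1}).
\]
\item[(F3)] \emph{Maximal inequality} \citep[Theorems 2.14.1, 2.5.2, 2.6.7]{vdvw1996}. Let $\mathcal F$ be a pointwise measurable class with bounded envelope $G$. Suppose its $L_2(\mu)$ covering numbers at radius $\epsilon\norm G_{L_2(\mu)}$ are at most $(C/\epsilon)^C$ for all finitely supported $\mu$ and $\epsilon\in(0,1)$. Then $\mathcal F$ is Donsker, and for $k\in\{2,4\}$,
\[
\e\sup_{f\in\mathcal F}|(\en-\e)f|^k\lesssim n^{-k/2}\,\e\big[(\en G^2)^{k/2}\big].
\]
VC-subgraph classes satisfy the covering condition for every envelope.
\end{itemize}

\subsection{Quadratic Regret}

\begin{proof}[Proof of \cref{thm:quadratic}]
Let $C_0=\int M\,d\nu$.

\emph{Almost every point is generic.} Both functions $\pm\kappa_\theta(x)+M(x)\norm\theta^2/2$ are convex in $\theta$, and so is their maximum. Thus $V+C_0\norm\cdot^2/2$ is convex, and (F1) gives the expansion of $V$ almost everywhere. For fixed $x$, the set $\{\theta:\kappa_\theta=0,\nabla^2\kappa_\theta\ne0\}$ is contained in
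\[
\{\kappa_\theta=0,\ \nabla\kappa_\theta\ne0\}\cup\bigcup_{j\le d}\{\partial_j\kappa_\theta=0,\ \nabla\partial_j\kappa_\theta\ne0\}.
\]
Each of these sets is Lebesgue-null by the implicit function theorem. Fubini's theorem gives the other requirement at almost every $\theta$.

\emph{A uniform expansion.} Fix a generic $\theta_0$ and abbreviate $\kappa_0=\kappa_{\theta_0}$, $\pi_0=\pi_{\theta_0}$. By dominated convergence, the second-order Taylor remainder of $\kappa_{\theta_0+u}$ is $o(\norm u^2)$ in $L_1(\nu)$. Since $R(\theta,\pi)=V(\theta)-\int\pi\kappa_\theta\,d\nu$, we have, uniformly in $\pi$,
\[
R(\theta_0+u,\pi)=\Phi_\pi(u)+\tfrac12u^T\Big[\int(\pi_0-\pi)\nabla^2\kappa_0\,d\nu\Big]u+o(\norm u^2),
\]
where
\[
\Phi_\pi(u)=R(\theta_0,\pi)+\Big(\nabla V(\theta_0)-\int\pi\nabla\kappa_0\,d\nu\Big)^Tu+u^TQu .
\]
Now $R(\theta_0,\pi)=\int|\kappa_0||\pi_0-\pi|\,d\nu$, and $\nabla^2\kappa_0=0$ $\nu$-almost everywhere on $\{\kappa_0=0\}$. So for any $K>0$ the bracketed matrix has norm at most
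\[
KR(\theta_0,\pi)+2\int M\,\ind{0<K|\kappa_0|<M}\,d\nu .
\]
The integral tends to zero as $K\to\infty$. Taking $K=r^{-1/2}$, we obtain $\omega_1(r)\in(0,1]$, tending to zero, such that for small $r$,
\begin{equation}\label{eq:uniform}
R(\theta_0,\pi)\le(2C_0+1)r\implies\sup_{\norm u\le2r}|R(\theta_0+u,\pi)-\Phi_\pi(u)|\le\omega_1r^2 .
\end{equation}
For these policies $\Phi_\pi\ge-\omega_1r^2$ on that ball, because $R\ge0$. Note also that $R(\cdot,\pi)$ is $2C_0$-Lipschitz.

\emph{Part (a).} For $\pi=\pi_{\theta_0+v}$ we have $R(\theta_0+v,\pi)=0$. Hence \cref{eq:uniform} applies and $|\Phi_\pi(v)|\le\omega_1r^2$. Moving from $v$ a distance $s=\sqrt{\omega_1}\,r$ against the gradient gives
\[
-\omega_1r^2\le\omega_1r^2-s\norm{\nabla\Phi_\pi(v)}+\norm Qs^2,
\]
so $\norm{\nabla\Phi_\pi(v)}\le(2+\norm Q)\sqrt{\omega_1}\,r$. Part (a), with $\omega$ a multiple of $\sqrt{\omega_1}$, follows from
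\begin{equation}\label{eq:exact}
\Phi_\pi(u)=\Phi_\pi(v)+\nabla\Phi_\pi(v)^T(u-v)+(u-v)^TQ(u-v).
\end{equation}
Part (a) and $R\ge0$ imply $Q\succeq0$.

\emph{Part (b).} If $R(\theta_0,\pi)>(2C_0+1)r$, then $R(\theta_0+u,\pi)\ge r\ge\norm u_Q^2$ for $\norm u\le r$ and small $r$, so we take $v_r(\pi)=0$. Otherwise let $v=v_r(\pi)$ be the minimizer of least norm of $\Phi_\pi$ on the ball of radius $r$. This is a Borel function of the coefficients of $\Phi_\pi$. By first-order optimality, the middle term of \cref{eq:exact} is non-negative for $\norm u\le r$. Then \cref{eq:uniform} gives $R(\theta_0+u,\pi)\ge\norm{u-v}_Q^2-2\omega_1r^2$.
\end{proof}

\subsection{The Corrected Weight and the Information}

\begin{proof}[Proof of \cref{lem:bias}]
Fix $x$. By integration by parts, $|\int f\,d(\hat F_t-F_t)|$ is at most $\delta_F$ times the total variation of $f$ on $[-1,1]$. In particular $|\hat\mu_t-\mu_t|\le2\delta_F$. The first claim follows from
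\[
\e[\hdr\mid x]-\tau=\sum_tt\,(e_t/\hat e_t-1)(\mu_t-\hat\mu_t).
\]
In the same way, the first two terms of $\hat\chi$ have conditional mean $\sum_t\int|y-\hat m|\,dF_t+O(\delta_e\delta_F)$. This settles $\lambda=0$.

For $\lambda=1$,
\[
m-\hat m=\sum_t\hat e_{-t}(\mu_t-\hat\mu_t)-\tau(e_1-\hat e_1).
\]
So $\Delta:=|m-\hat m|\le2\delta_F+|\tau|\delta_e$, and the term in braces in $\hat\chi$ has conditional mean $m-\hat m+O(\delta_e\delta_F)$. Let $\mathcal I$ be the closed interval with endpoints $m$ and $\hat m$. For every $y$,
\[
0\le|y-m|-|y-\hat m|+\sign(y-\hat m)(m-\hat m)\le2\Delta\,\ind{y\in\mathcal I}.
\]
Integrate against $F_1+F_{-1}$, and use $|\hat q-\sum_t\int\sign(y-\hat m)\,dF_t|\le4\delta_F$. This yields
\begin{equation}\label{eq:remainder}
|\e[\hat\chi\mid x]-A|\lesssim\delta_e\delta_F+\lambda\Delta\Big(\delta_F+\sum_tF_t(\mathcal I)\Big).
\end{equation}
So far we have used only bounded outcomes and $\hat e_t\ge1/B$. \Cref{asm:score} gives $F_t(\mathcal I)\le B\Delta$, which completes the proof.
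\end{proof}

\begin{proof}[Proof of \cref{lem:info}]
Taylor expansion near $\theta^*$, together with compactness and identification away from it, gives
\begin{equation}\label{eq:ident}
\e[(\kappa_\theta-\kappa_*)^2]\gtrsim\norm{\theta-\theta^*}^2\quad\text{on }\Theta.
\end{equation}

Fix $x$ and consider a conditional law of $(T,Y)$, marked by primes, whose density relative to that of $P$ is within a small $\epsilon$ of $1$. Apply the first claim of \cref{lem:bias} and \cref{eq:remainder}, with the primed law as the truth and the nuisances of $P$ as the estimate. Here $\delta_e,\delta_F,\Delta\lesssim\epsilon$, and, if $\lambda=1$, $F_t'(\mathcal I)\lesssim F_t(\mathcal I)\lesssim\epsilon$. Therefore $\e'[\rho\mid x]=\tau'-\kappa_*A'+O(\epsilon^2)$. Since $\rho$ is bounded and conditionally centered under $P$, $\e'[\rho\mid x]=O(\epsilon)$. Also $A'=A+O(\epsilon)$. Hence, uniformly in $x$,
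\begin{equation}\label{eq:linear}
\tau'/A'-\kappa_*=\e'[\rho\mid x]/A+O(\epsilon^2).
\end{equation}

\emph{Part (a).} Tilt the conditional law at $x$ by the density $1+s\rho/\Omega$, and call the resulting ratio $\tau'/A'=K_x(s)$. For small $|s|$ it is continuous in $s$ and measurable in $x$, and $K_x(s)=\kappa_*+s/A+O(s^2)$ by \cref{eq:linear}. For a large constant $C$ and $\theta$ near $\theta^*$, the intermediate value theorem gives a root of $K_x(s)=\kappa_\theta(x)$ with $|s|\le C\norm{\theta-\theta^*}$. Let $s_\theta(x)$ be the least such root, which is measurable. Then
\[
s_\theta=A\,\nabla\kappa_*^T(\theta-\theta^*)+O(\norm{\theta-\theta^*}^2).
\]
Define $P^\theta$ by $dP^\theta/dP=1+s_\theta\rho/\Omega$.

\emph{Part (b).} By \cref{eq:linear}, $\kappa_{\theta_n}-\kappa_*=\e_{P_n}[\rho\mid X]/A+O(1/n)$. So $\theta_n-\theta^*=O(n^{-1/2})$ by \cref{eq:ident}. Multiply the identity by $A^2\nabla\kappa_*/\Omega$ and take expectations under $P_n$. The left side is $I(\theta_n-\theta^*)+O(1/n)$ and the right side is $\e_{P_n}[S]+O(1/n)$.
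\end{proof}

\subsection{The Optimal Constant}

\begin{proof}[Proof of \cref{thm:main}]
Let $P'\in\mathcal M_n(c)$ have parameter $\theta'$. The measure $A'P'_X$ has density $1+O(n^{-1/2})$ relative to $\nu$, and the integrand of the regret is non-negative. So, uniformly in $P'$ and $\pi$,
\begin{equation}\label{eq:transfer}
\regretj(\pi;P')=(1+O(n^{-1/2}))\,R(\theta',\pi).
\end{equation}

\emph{Part (a).} By \cref{lem:info}(a), $\{P^\theta\}$ is differentiable in quadratic mean at $\theta^*$ with score $S$ and information $I$. For each finite $U$, the laws $P^{\theta^*+u/\sqrt n}$, $u\in U$, eventually lie in $\mathcal M_n(c)$ for some $c$.

By a diagonal argument, choose $r_n\to0$ with $\sqrt nr_n\to\infty$ and $nr_n^2\omega(r_n)\to0$. Turn the learner into an estimator by setting $\tilde\theta_n=\theta^*+v_{r_n}(\hat\pi_n)$. Fix $\epsilon\in(0,1)$. By \cref{thm:quadratic}(b) and \cref{eq:transfer}, for all large $n$, all $u\in U$, and every sample,
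\[
n\regretj(\hat\pi_n;P^{\theta^*+u/\sqrt n})\ge(1-\epsilon)\big(\norm{\sqrt n(\tilde\theta_n-\theta^*)-u}_Q^2-\epsilon\big)_+ .
\]
Apply (F2) to $\ell(z)=\phi((1-\epsilon)(\norm z_Q^2-\epsilon)_+)$. It gives the lower bound $\e[\ell(Z)]$. If $Q=0$, this equals $\phi(0)$. Otherwise $Z^TQZ$ has no atoms, so it is almost surely a continuity point of $\phi$. Monotone convergence as $\epsilon\downarrow0$ gives the claim.

\emph{Part (b), rate.} We first work under $P$. Write $u=\theta-\theta^*$ and $\kappa_\theta-\kappa_*=u^TD_\theta$, where $D_\theta=\int_0^1\nabla\kappa_{\theta^*+su}\,ds$ is bounded and uniformly Lipschitz in $\theta$. Let $\hat\rho=\hdr-\kappa_*\hat\chi$. The objective in \cref{eq:learner}, minus its value at $\theta^*$, equals
\begin{equation}\label{eq:objective}
\tfrac12u^T\en[\hat w\hat\chi D_\theta D_\theta^T]u-u^T\en[\hat w\hat\rho D_\theta].
\end{equation}
For a fixed bounded function $\xi$, the coordinates of $\{\xi D_\theta\}$ and $\{\xi D_\theta D_\theta^T\}$ satisfy (F3) with envelope $C|\xi|$. We apply this within each fold, conditionally on the other folds.

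Let $\Xi_n$ be the largest deviation, over folds and $\theta$, of the two fold averages in \cref{eq:objective} from their conditional means. Then $\e[\Xi_n^4]\lesssim n^{-2}$. By \cref{lem:bias}, \cref{eq:ident}, and the boundedness of $\Theta$, \cref{eq:objective} is at least $c\norm u^2-C\norm u(\Xi_n+\Gamma_n)$. It is non-positive at $\hat\theta$, so
\begin{equation}\label{eq:rate}
\norm{\hat\theta-\theta^*}\lesssim\Xi_n+\Gamma_n=O_p(n^{-1/2}).
\end{equation}

\emph{Part (b), linearity.} Each of $\hat\mu_t,\hat m,\hat a_t,\lambda\hat q$ is within $O(\delta_e+\delta_F)$ of its target; for $\lambda\hat q$ this uses the last part of \cref{asm:score}. The same therefore holds for $\hdr$ and $\hat\chi$, uniformly in $(t,y)$. Since $\rho^2$ has bounded variation in $y$, it holds for $\hat\Omega$ wherever $\delta_e+\delta_F$ is below a small constant. By truncation it holds for $\hat w$ everywhere. So $\hat w\hat\rho-w\rho$ and $\hat w\hat\chi-w\chi$ are $o_p(1)$ in $L_2(P)$.

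By (F3) and \cref{lem:bias}, uniformly in $\theta$,
\begin{align*}
\en[\hat w\hat\rho D_\theta]&=\en[w\rho D_\theta]+o_p(n^{-1/2}),\\
\en[\hat w\hat\chi D_\theta D_\theta^T]&=\e[wAD_\theta D_\theta^T]+o_p(1).
\end{align*}
The class $\{w\rho D_\theta\}$ is centered and Donsker. Hence, at $u=z/\sqrt n$, $n$ times \cref{eq:objective} equals $\frac12z^TIz-z^T\sqrt n\,\en[S]+o_p(1)$, uniformly over bounded $z$. By \cref{eq:rate} we may compare its values at $z=\sqrt n(\hat\theta-\theta^*)$ and at $z=I^{-1}\sqrt n\,\en[S]$. This gives
\begin{equation}\label{eq:al}
\hat\theta-\theta^*=I^{-1}\en[S]+o_p(n^{-1/2}).
\end{equation}

\emph{Part (b), conclusion.} The likelihood ratio of $P_n^{\otimes n}$ to $P^{\otimes n}$ has second moment at most $(1+c^2/n)^n\le\exp(c^2)$. So \cref{eq:al} also holds under $P_n$. By \cref{lem:info}(b) and the Lindeberg central limit theorem,
\[
\sqrt n(\hat\theta-\theta_n)=I^{-1}\sqrt n(\en[S]-\e_{P_n}[S])+o_p(1)\Rightarrow Z.
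\]
\Cref{thm:quadratic}(a) and \cref{eq:transfer} give the limit of the regret. As the sequence $P_n$ is arbitrary, the supremum in (a) converges to the bound for bounded continuous $\phi$.

Finally, $R(\theta^*,\pi_\theta)\lesssim\norm{\theta-\theta^*}^2$ on $\Theta$, by \cref{thm:quadratic}(a) and boundedness. If $n\e[\Gamma_n^2]\to0$, then \cref{eq:rate} makes $n\regretj(\pi_{\hat\theta};P)$ uniformly integrable. Its mean then converges to $\e[Z^TQZ]=\operatorname{tr}(QI^{-1})$.
\end{proof}

\subsection{The Minimax Upper Bound}

Constants now depend only on $d$ and $B$. On the unit ball $|g_\theta|\le3B/2$, and on that range $g\mapsto\tanh(g/2)$ is bi-Lipschitz. In particular $P(|\kappa_*|\le s)\lesssim s$ for all $s\ge0$. Write $f_*=f_{\theta^*}$ and $N(\theta)=\e|f_\theta-f_*|$. We begin with a geometric lemma.

\begin{lemma}\label{lem:geometry}
Uniformly in $h\in(0,1]$ and $\theta\in\Theta$, we have $\regretj(\pi_\theta;P)\lesssim N(\theta)^2$. Moreover, for each $s>0$, the class $\{f_\theta-f_*:N(\theta)\le s\}$ has an envelope $G_s\lesssim1$ with $\e[G_s^2]\lesssim s^2/h$.
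\end{lemma}

\begin{proof}
Write $x=x_0+u\beta^*/\norm{\beta^*}+v$, where $x_0$ is the point of $\{g_{\theta^*}=0\}$ closest to the origin and $v\perp\beta^*$. Since $\norm{x_0}\le1/2$, the cylinder $\{|u|\le1/4,\norm v\le1/4\}$ lies in the unit ball. In these coordinates
\[
g_{\theta^*}=b_*u,\qquad g_\theta=a(v)+bu,
\]
with $b_*\in[1/B,B]$, $|b|\le B$, and $a$ affine. Let $r=\sup_{\norm v\le1}|a(v)|\le2B$ and $D=r+h|b-b_*|$.

We claim that $D\lesssim N(\theta)$. By equivalence of norms and rescaling, the absolute value of an affine function on a ball or cylinder has mean at least a constant times its supremum. It is therefore at least a constant times its supremum on a constant fraction of that set.

On the cylinder $\{|u|\le h/(4B),\norm v\le1/4\}$, which has probability $\gtrsim h$, we have $|f_*|\le1/8$. Thus $|f_\theta-f_*|\gtrsim\min\{|g_\theta-g_{\theta^*}|/h,1\}$ there. The supremum of $|g_\theta-g_{\theta^*}|$ on this cylinder is $\asymp D$. Hence $N(\theta)\gtrsim\min\{D,h\}$, which proves the claim when $r\le h$.

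If $r>h$, then $D\lesssim r$. For some $c\le1$, we have $|a(v)|\ge cr$ on a constant fraction of $\{\norm v\le1/4\}$. For those $v$, take $u$ of sign opposite to $a(v)$ with $|u|\le cr/(8B)$. Then $g_\theta$ and $g_{\theta^*}$ have opposite signs and $|g_\theta|\ge ch/2$, so $|f_\theta-f_*|\gtrsim1$. These points have probability $\gtrsim r$, and the claim follows.

Next, there is $c_1>0$ such that $N(\theta)\le c_1$ implies $b\ge1/(2B)$. Indeed, the component of $\beta$ orthogonal to $\beta^*$ has norm at most $r\lesssim N(\theta)$. So for small $c_1$ we have $r\le1/(16B)$ and $|b|\ge1/(2B)$. If $b$ were negative, then $f_\theta\le0$ and $f_*\gtrsim1$ on $\{1/8\le u\le1/4\}$. This would force $N(\theta)\gtrsim1$, which is impossible for small $c_1$.

Suppose now $N(\theta)\le c_1$. The two policies agree where $|u|>2Br$, so the regret is $\lesssim r^2\lesssim N(\theta)^2$. Where $|u|\ge C(h+r)$, both $f_\theta$ and $f_*$ equal $\sign(u)$. Elsewhere $|g_\theta-g_{\theta^*}|\le r+C|b-b_*|(h+r)\lesssim D$. So if also $N(\theta)\le s$, then for a large constant $C$,
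\[
|f_\theta-f_*|\le G_s:=C\min\{1,s/h\}\,\ind{|u|\le C(h+s)}.
\]
If $N(\theta)>c_1$, this bound and the regret bound hold trivially after enlarging the constants. Finally, $\e[G_s^2]\lesssim\min\{1,s/h\}^2(h+s)\lesssim s^2/h$.
\end{proof}

\begin{proof}[Proof of the upper bound in \cref{thm:minimax}]
Since $|\hat\tau-\tau|\le4\eps_F$, the regret of $\sign(\hat\tau)$ is at most $2\e[|\tau|\ind{|\tau|\le4\eps_F}]\lesssim\eps_F^2$.

For the clipped learner, let $\ell_\theta$ be the loss in \cref{eq:clipped} minus its value at $\theta^*$, and let $d_\theta=f_\theta-f_*$. If $\hat\chi$ and $\hdr$ were conditionally unbiased, then $\ell_\theta$ would have mean
\[
\mathcal E(\theta)=\e\big[A\{\tfrac h2(f_\theta^2-f_*^2)-\kappa_*d_\theta\}\big]=\e\big[A\{\tfrac h2d_\theta^2+(|\kappa_*|-h)_+|d_\theta|\}\big].
\]
In particular,
\begin{equation}\label{eq:curvature}
h\,\e[d_\theta^2]+\e\big[|\kappa_*||d_\theta|\ind{|\kappa_*|>2h}\big]\lesssim\mathcal E(\theta).
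\end{equation}
By Cauchy--Schwarz, the region $\{|\kappa_*|\le2h\}$ contributes $\lesssim\sqrt{\mathcal E(\theta)}$ to $N(\theta)$. For any $s>0$, its complement contributes $\lesssim P(|\kappa_*|\le s)+\mathcal E(\theta)/s$. Optimizing over $s$ gives $N(\theta)\lesssim\sqrt{\mathcal E(\theta)}$. By \cref{lem:geometry}, it suffices to bound $\e[\mathcal E(\hat\theta_h)]$.

\emph{Bias.} By \cref{lem:bias} and $|\tau|\lesssim|\kappa_*|$,
\[
|\e[\ell_\theta]-\mathcal E(\theta)|\lesssim\e\big[|d_\theta|\{\eps_e\eps_F+\lambda h(\eps_F^2+\kappa_*^2\eps_e^2)\}\big].
\]
Let $\bar\eps=\eps_e\eps_F+\lambda(h\eps_F^2+h^3\eps_e^2)$. Splitting the term in $\kappa_*^2$ at $|\kappa_*|=2h$ and using \cref{eq:curvature}, we get
\[
|\e[\ell_\theta]-\mathcal E(\theta)|\le C_1\bar\eps\sqrt{\mathcal E(\theta)}+C_1h\,\mathcal E(\theta),
\]
with $C_1\ge1$ independent of $h$. Choose $h_0=1/(2C_1)$. Then $\e[\ell_\theta]\ge\mathcal E(\theta)/4$ whenever $\sqrt{\mathcal E(\theta)}\ge4C_1\bar\eps$.

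\emph{Fluctuation.} The functions $f_\theta$ are a fixed monotone transformation of affine functions. So $\{d_\theta\}$ is VC-subgraph with bounded index \citep[Lemmas 2.6.15 and 2.6.18]{vdvw1996}. Since $|\ell_\theta-\ell_{\theta'}|\lesssim|d_\theta-d_{\theta'}|$, the class $\{\ell_\theta:N(\theta)\le s\}$ satisfies (F3) with envelope $CG_s$. Let $\Xi(s)=\sup_{N(\theta)\le s}|(\en-\e)\ell_\theta|$. For $s^2\ge1/(nh)$,
\[
\e[\Xi(s)^4]\lesssim\frac1{n^2}\Big(\e[G_s^2]^2+\frac{\e[G_s^4]}n\Big)\lesssim\frac1{n^2}\Big(\frac{s^4}{h^2}+\frac{s^2}{nh}\Big)\lesssim\frac{s^4}{(nh)^2}.
\]

\emph{Peeling.} Let $s_0=\max\{4C_1\bar\eps,(nh)^{-1/2}\}$ and $s_j=2^js_0$. Since $\en[\ell_{\hat\theta_h}]\le0$, the event $s_j^2<\mathcal E(\hat\theta_h)\le s_{j+1}^2$ implies $\Xi(Cs_j)\ge s_j^2/4$. By Markov's inequality, its probability is $\lesssim(nh)^{-2}s_j^{-4}\le16^{-j}$. Summing over $j$ gives $\e[\mathcal E(\hat\theta_h)]\lesssim s_0^2$.

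Our choice of $h$ ensures $\lambda h^2\eps_F^4\le1/(nh)$ and $\lambda h^6\eps_e^4\le1/(nh)$. Therefore
\[
s_0^2\lesssim\eps_e^2\eps_F^2+\frac1{nh}\lesssim\eps_e^2\eps_F^2+\frac1n+\lambda\Big(\frac{\eps_F^2}n\Big)^{2/3}+\lambda\Big(\frac{\eps_e^2}{n^3}\Big)^{2/7}.\qedhere
\]
\end{proof}

\subsection{The Minimax Lower Bound}

\begin{proof}[Proof of the lower bound in \cref{thm:minimax}]
We build two mixtures of correctly specified laws whose decision boundaries differ, but which the data cannot distinguish.

\emph{Conditional laws.} For $|\mu|\le1/8$ consider two families of outcome laws. Each has mean $\mu$ and is affine in $\mu$.
\begin{itemize}
\item \emph{Discrete:} $Y=\frac34\sigma+W$, where $\sigma$ is a fair sign and, independently, $W=\pm\frac14$ with probabilities $\frac12\pm2\mu$.
\item \emph{Continuous:} $Y$ has density $(1+3\mu y)/2$ on $[-1,1]$.
\end{itemize}
For either family, and $|k|\le1/8$, $|\alpha|\le1/2$, $|\gamma|\le1/32$, let $\Lambda(k,\alpha,\gamma)$ be the law of $(T,Y)$ with
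\[
e_t=\frac{1+\alpha t}2,\qquad\mu_t=\frac{kt}2+\frac\gamma{1+\alpha t},\qquad\text{so that}\quad\tau=k-\frac{2\alpha\gamma}{1-\alpha^2}.
\]
Both $e_t$ and $e_t\mu_t$ are affine in $(\alpha,\gamma)$. Hence
\begin{equation}\label{eq:average}
\tfrac12\Lambda(k,\alpha,\gamma)+\tfrac12\Lambda(k,-\alpha,-\gamma)=\Lambda(k,0,0).
\end{equation}
In the discrete family $|m|\le1/8$ and $|Y-m|=\frac34+\sigma(W-m)$, so $A=3/2$ for both values of $\lambda$. In the continuous family, integration gives
\[
A=1+m^2-\tfrac12(\mu_1+\mu_{-1})(3m-m^3).
\]
For $\lambda=1$ we have $m=\gamma$ when $\alpha=0$, and $m=-\alpha k/2$ when $\gamma=0$. Thus
\begin{equation}\label{eq:ratios}
\frac\tau A=\begin{cases}
\frac23\big(k-2\alpha\gamma/(1-\alpha^2)\big)&\text{discrete},\\
k/(1-\gamma^2)^2&\text{continuous},\ \lambda=1,\ \alpha=0,\\
k/(1+\alpha^2k^2/4)&\text{continuous},\ \lambda=1,\ \gamma=0.
\end{cases}
\end{equation}
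Each expression is unchanged by $(\alpha,\gamma)\mapsto(-\alpha,-\gamma)$.

These three cases satisfy \cref{asm:score} with $B=10$ whenever $|\tau/A|\le1/10$. Indeed, $e_t\ge1/4$, $A\ge1/2$, and $P(|Y-m|\le s\mid T)\le3s$. Given $T=t$, the function $y\mapsto t\rho$ is continuous with slope at least $(1-3|\tau/A|)/e_t\ge0.7/e_t$. Since $\operatorname{Var}(Y\mid T)\ge1/4$, we get $\Omega\ge\sum_t0.49/(4e_t)\ge0.49$.

\emph{Reduction to testing.} Let $X$ be uniform on the ball. For $0<\delta\le1/4$ consider the members $g^\pm(x)=(x_1\pm\delta)/10$ of the class, and let $\kappa^\pm=\tanh(g^\pm/2)$. Then $|\kappa^\pm|\le1/16$ and $|\kappa^+-\kappa^-|\le\delta/10$.

Suppose that, within one case of \cref{eq:ratios}, we find functions $(k_j,\alpha_j,\gamma_j)$ of $x$, for $j\in\{+,-\}$, whose ratio $\tau/A$ is $\kappa^j(x)$, and which satisfy $|k_j|\le1/8$ and
\begin{equation}\label{eq:conditions}
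|\alpha_j|\le\eps_e/2,\qquad|\gamma_j|+|k_+-k_-|\le c\,\eps_F,\qquad n\e[(k_+-k_-)^2]\le c,
\end{equation}
where $c$ is a small absolute constant. We show that then $\mathcal R_n\gtrsim\delta^2$.

Partition the ball into $K$ cells of equal probability. Let $\xi(x)$ be a sign that is constant on cells, drawn independently and uniformly across them. Let $P_{j,\xi}$ have conditional law $\Lambda(k_j,\xi\alpha_j,\xi\gamma_j)$. Every $P_{j,\xi}$ satisfies \cref{eq:spec} exactly, with index $g^j$. Give the learner the single estimate $\hat\eta=\Lambda(k_+,0,0)$. By \cref{eq:conditions}, $(P_{j,\xi},\hat\eta)\in\mathcal P(\eps_e,\eps_F)$.

Let $\bar P_j$ have conditional law $\Lambda(k_j,0,0)$. By \cref{eq:average}, the mixture over $\xi$ of $P_{j,\xi}^{\otimes n}$ coincides with $\bar P_j^{\otimes n}$ on the event that all contexts fall in distinct cells. Their total variation distance is therefore at most $n^2/K$. The outcome densities and masses are bounded below and affine in $\mu$, so $\mathrm{KL}(\bar P_+,\bar P_-)\lesssim\e[(k_+-k_-)^2]$. By Pinsker's inequality, for small $c$ and large $K$ the two mixtures are within total variation distance $1/2$.

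The regret of any policy under $P_{j,\xi}$ is at least $R_j(\pi)=\frac12\e[|\kappa^j|-\pi\kappa^j]$. On $\{|x_1|\le\delta/2\}$ we have $\kappa^+\gtrsim\delta$ and $-\kappa^-\gtrsim\delta$, so $R_+(\pi)+R_-(\pi)\gtrsim\delta^2$. Integrating this against the minimum of the two mixtures gives $\mathcal R_n\gtrsim\delta^2$.

\emph{Four constructions.} Below, $c''\le1/2$ is chosen small first, and $c'\le1/4$ is then chosen small enough. If the stated $\delta$ is zero there is nothing to prove.
\begin{enumerate}
\item Use the discrete family with $\alpha_j=\gamma_j=0$ and $k_j=3\kappa^j/2$. Then \cref{eq:conditions} holds for $\delta=c'\min\{\eps_F,n^{-1/2}\}$.

\item Use the discrete family with $k_\pm=3\kappa^+/2$, $\alpha_\pm=\alpha=\eps_e/2$, $\gamma_+=0$, and
\[
\gamma_-=3(1-\alpha^2)(\kappa^+-\kappa^-)/(4\alpha).
\]
Since $|\gamma_-|\lesssim\delta/\eps_e$, \cref{eq:conditions} holds for $\delta=c'\eps_e\eps_F$.

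\item For $\lambda=1$, use the continuous family with $\alpha_j=0$, and set $h=\delta/(c''\eps_F^2)\ge2\delta$. On $\{|x_1|\le h\}$ take $k_j=\kappa^j$ and $\gamma_j=0$. Elsewhere, $\kappa^+$ and $\kappa^-$ have the same sign and magnitude $\gtrsim h$. There, let $k_+=k_-=k$ be the one of \emph{smaller} magnitude, and take
\[
\gamma_j^2=1-\sqrt{k/\kappa^j}\lesssim\delta/h=c''\eps_F^2 .
\]
We have $|k_+-k_-|\le\delta$ and $n\e[(k_+-k_-)^2]\lesssim nh\delta^2=n\delta^3/(c''\eps_F^2)$. So \cref{eq:conditions} holds for $\delta=c'\min\{\eps_F,(\eps_F^2/n)^{1/3}\}$.

\item For $\lambda=1$, use the continuous family with $\gamma_j=0$, and set $h=(\delta/(c''\eps_e^2))^{1/3}\ge2\delta$. On $\{|x_1|\le h\}$ take $k_j=\kappa^j$ and $\alpha_j=0$. Elsewhere, let $k_+=k_-=k$ be the one of $\kappa^\pm$ of \emph{larger} magnitude, and take
\[
\alpha_j^2=4(k/\kappa^j-1)/k^2\lesssim\delta/h^3=c''\eps_e^2 .
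\]
We have $|k_+-k_-|\le\delta$ and $n\e[(k_+-k_-)^2]\lesssim nh\delta^2=n\delta^{7/3}(c''\eps_e^2)^{-1/3}$. So \cref{eq:conditions} holds for $\delta=c'\min\{\eps_F,(\eps_e^2/n^3)^{1/7}\}$.
\end{enumerate}
In each construction, \cref{eq:ratios} gives $\tau/A=\kappa^j$, as required. The largest of the resulting values of $\delta^2$ is of the order stated in the theorem.
\end{proof}

\end{document}
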